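# Proportional Participatory Budgeting without Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A participatory budgeting rule is *cost-blind* if it sees the voters' utilities and knows which sets of projects fit into the budget, but does not see the costs. Peters, Pierczyński and Skowron showed that such a rule cannot be exactly proportional. We determine how close it can get. For approval utilities, there is a cost-blind rule under which every group that can afford $\ell$ commonly approved projects has a member with at least $\ell-\frac12\sqrt\ell-O(1)$ approved winners. This is optimal up to the additive constant, already for two voters. The rule gives a corresponding version of Full Justified Representation for all monotone utilities. For additive utilities with project values in $[0,1]$, another cost-blind rule approximates the core up to a loss of square-root order, which is again the best possible order. In contrast, for every $\ell$, a cost-blind rule that is unaffected by the removal of losing projects leaves some group that can afford $\ell$ commonly approved projects with nothing. This covers every rule that returns the maximizers of a social welfare function. Our results concern information, and we do not claim that our rules can be computed efficiently.

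## 1 Introduction

In participatory budgeting (PB), the costs of projects play two roles. They determine which outcomes are feasible. They also determine what is fair, since a group forming a tenth of the electorate has a claim to projects costing a tenth of the budget. Peters, Pierczyński and Skowron [2021] observed that the first role does not determine the second. Their Onetown and Twotown have the same ballots and the same feasible outcomes, yet proportionality asks for different outcomes in the two towns. Hence no rule that depends only on utilities and feasible sets can satisfy Extended Justified Representation (EJR). We call such rules *cost-blind*.

Onetown and Twotown disagree about a single project. To see that more can be at stake, consider Mirrorville, which has two districts of equal size and a budget of \$2M. Each district proposes 100 projects, and its residents approve exactly those. Western projects cost \$10k and eastern projects cost \$11k. Then any 190 projects fit into the budget, and no 191 do. The West can pay for its whole list with its half of the money. If we exchange the two prices, the feasible sets stay the same, but now the East can pay for its whole list. A cost-blind rule must deny five projects to one of the districts, and that district may have been entitled to all of them.

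Could the loss be much worse? There are reasons to expect so. The best-known cost-blind rule, Proportional Approval Voting (PAV), can give nothing to a voter who is entitled to arbitrarily many projects [Peters et al., 2021, Example 1]. Also, the feasible sets may say almost nothing about costs: if every set except the full one is feasible, then the ratios between the costs are arbitrary. In this paper we ask how much proportionality can be guaranteed without knowing the costs.

#### Not knowing the costs loses a square root

We show that Mirrorville is essentially the worst case, whatever the number of voters, the range of the costs, and the overlap between ballots.

**Main result** (Theorems 1 and 5). *For approval utilities, there is a cost-blind rule under which every group that can afford $\ell$ commonly approved projects has a member with at least $\ell-\frac12\sqrt\ell-O(1)$ approved winners. No cost-blind rule guarantees more than $\ell-\frac12\lfloor\sqrt\ell\rfloor$.*

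In other words, a single outcome is nearly proportional for all cost functions with the given feasible sets at once. The rule is a variant of the Greedy Cohesive Rule, and it gives a version of Full Justified Representation (FJR) for arbitrary monotone utilities.

To our knowledge, no cost-blind rule was known to guarantee such a group even one project, however large $\ell$ is. Masařík, Pierczyński and Skowron [2023] define proportionality for arbitrary families of feasible sets, but their basic axiom counts projects rather than money. It gives no entitlement to the voter whom PAV neglects in the example just cited. The rules of Skowron [2026a] for general constraints take the costs as an additional input.

#### Maximizing welfare does not work

Peters et al. suggest that no variant of PAV remains proportional when costs differ. Our main result shows that ignorance of costs explains only a small part of PAV's failure. The rest comes from a second property: the outcome of PAV remains winning when losing projects are withdrawn. We prove that a cost-blind rule with this property cannot guarantee even one project, for any $\ell$ (Theorem 2). This rules out every social welfare function. Fain, Munagala and Shah [2018] proved a related statement for smoothed Nash welfare and their notion of the core.

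#### Equal Shares and the core after rebalancing

There is also a simple way to make existing rules cost-blind. Guess any costs that produce the given feasible sets, and run the rule. Then cancel the ten most expensive winners and spend the money on the cheapest losers. For the Method of Equal Shares with approval utilities, this guarantees $\ell-3\sqrt\ell-50$ projects (Theorem 3).

Building on Becker, Greger and Peters [2026], Skowron [2026b] recently proved that the core up to one is non-empty for additive utilities with project values in $[0,1]$. In that setting, rebalancing gives a cost-blind rule under which every group that can afford a set $T$ has a member $i$ with utility at least $u_i(T)-5\sqrt{u_i(T)}-50$ (Theorem 4).

#### Our approach: Measure costs in small change

A budget constraint is a weighted voting game, and we need to compare different weights for the same game. The closest result is due to Kurz [2018], following Kurz, Napel and Nohn [2014]. He bounds the $\ell_1$-distance between two normalized weight vectors by $4\Delta/\min\{q,1-q\}$, where $\Delta$ is the largest weight and $q$ is the quota. This is too coarse for PB, where one project can cost more than everything a small group asks for. We instead use a supply of cheap projects as a measuring device. This gives an error bound for each set separately, in terms of the cost of the *cheap* projects (Lemma 3). Our rules fund these cheap projects outright, and pay for them by giving up a constant number of expensive ones.

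## 2 Preliminaries

An *election* consists of voters $N=[n]$, a set $C$ of $m$ projects, non-negative rational costs, a positive budget, and a utility function $u_i\colon 2^C\to\mathbb R_{\ge0}$ for each voter. Outside Section 3 we scale the budget to $1$. A set is *feasible* if its total cost is within the budget, and a *rule* selects a feasible outcome $W$.

Utilities are always monotone. They are *additive* if $u_i(T)=\sum_{x\in T}u_i(x)$, and they are *approval utilities* if moreover $u_i(x)\in\{0,1\}$. A non-empty group $S\subseteq N$ *can afford* $T$ if $T$ costs at most a fraction $|S|/n$ of the budget.

**Definition 1 (Guarantee).** For approval utilities, a group is *$\ell$-cohesive* if it can afford a set of $\ell$ projects that all its members approve. A rule *guarantees $g(\ell)$* if, in every election, every $\ell$-cohesive group contains a voter $i$ with $u_i(W)\ge g(\ell)$.

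EJR is the guarantee $g(\ell)=\ell$.

**Definition 2 (Cost-blind rules).** A rule is *cost-blind* if its outcome depends only on the utility functions and on the family $\mathcal F$ of feasible sets. A cost function is *consistent* if its family of feasible sets is $\mathcal F$. We write $\mathcal P$ for the set of consistent cost functions.

A cost-blind rule knows $\mathcal P$, but not which member of $\mathcal P$ is the true one. For every $\mathcal F$ we fix a *reference* function $c\in\mathcal P$ that is positive and under which no set costs exactly $1$. One exists: for any $c'\in\mathcal P$ and small rational $\delta>0$, we can take $c(x)=(c'(x)+\delta)/(1+(m+1)\delta)$.

From Section 4 on, the words "cost", "cheap" and "expensive" refer to $c$ unless another function is named. Ties are broken by a fixed order. Taking or removing $k$ projects of a set with fewer than $k$ elements means taking or removing all of them. We write $\mathbf 1_A$ for the indicator vector of $A$, and extend cost functions linearly to vectors.

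## 3 Limits of Cost-Blind Rules

### 3.1 A Square-Root Loss Is Unavoidable

**Theorem 1.** *For every $\ell\ge1$, no cost-blind rule guarantees more than $\ell-\frac12\lfloor\sqrt\ell\rfloor$, even for two voters with disjoint approval sets.*

*Proof.* Let $d=\lfloor\sqrt\ell\rfloor$. Each voter approves $\ell$ projects of her own. The projects of one voter cost $d$ each, those of the other cost $d+1$ each, and the budget is $\ell(2d+1)-d^2$. A set is feasible if and only if the omitted projects cost at least $d^2$. Any $d$ projects cost at least $d^2$, and any $d-1$ projects cost at most $d^2-1$. So the feasible sets are those of size at most $2\ell-d$, whichever voter has the cheap projects.

The rule selects the same outcome in both cases, and some voter misses at least $d/2$ of her projects. Suppose that hers are the cheap ones. They cost $\ell d$ in total, which is at most half of the budget because $d^2\le\ell$. Hence she is $\ell$-cohesive. ∎

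### 3.2 Independence of Losers

In this subsection a rule may return several tied outcomes, and a guarantee must hold for each of them. A rule is *independent of losers* if a winning outcome $W$ remains winning when projects outside $W$ are deleted.

Take any social welfare function, that is, any weak order on utility vectors for each number of voters. The rule that returns its feasible maximizers is cost-blind and independent of losers. The same holds if ties are broken by a fixed order on outcomes.

**Theorem 2.** *Let a rule be cost-blind and independent of losers, and let $\ell\ge1$. There is an approval election with $4\ell^2$ voters in which a winning outcome gives utility $0$ to all members of some $\ell$-cohesive group.*

*Proof.* Let the budget be $2\ell^2$, and let $n=4\ell^2$. Half of the voters approve the same $\ell$ *large* projects, of cost $\ell$ each. Each of the other $2\ell^2$ voters approves $\ell$ *small* projects of her own, of cost $1$ each.

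Let $W$ be a winning outcome, and let $a$ be its number of large projects. The first half of the voters is $\ell$-cohesive, so we are done if $a=0$. Otherwise $W$ contains at most $2\ell^2-a\ell<2\ell^2$ small projects, so some voter $j$ in the second half gets nothing.

Delete all projects except those in $W$ and those approved by $j$. Then $W$ still wins, and at most $2\ell^2-a\ell+\ell$ small projects remain. Now give the large projects any common cost $\lambda\ge\ell$, and set the budget to $a\lambda+2\ell^2-a\ell$. For $\lambda=\ell$ this changes nothing. For every $\lambda\ge\ell$, a set is feasible if and only if it omits a large project or contains at most $2\ell^2-a\ell$ small projects.

By cost-blindness, $W$ also wins for $\lambda=n\ell$. In that election the budget is at least $n\ell$, so $\{j\}$ is $\ell$-cohesive. ∎

Each two of the three requirements in Theorem 2 are compatible. PAV is cost-blind and independent of losers. Equal Shares with fixed tie-breaking is independent of losers and satisfies EJR. The rest of the paper deals with the third pair.

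## 4 What Feasible Sets Reveal about Costs

We begin with a standard fact about weighted voting games.

**Lemma 1.** *Let $c'\in\mathcal P$, and suppose that $c(x)\le c(y)$ and $c'(x)\ge c'(y)$. Exchanging the values of $c'$ at $x$ and $y$ gives a consistent cost function.*

*Proof.* Let $X\subseteq C\setminus\{x,y\}$. If $X\cup\{y\}$ is feasible, then $c$ shows that $X\cup\{x\}$ is feasible, and $c'$ shows the converse. So exchanging $x$ and $y$ preserves $\mathcal F$. ∎

**Definition 3 (Small change).** Let $Q\subseteq U\subseteq C$ and $0<\gamma\le\Delta$. We say that $Q$ is *$(\Delta,\gamma)$-change for $U$* if each project in $U$ costs at most $\Delta$, each project in $Q$ costs at most $\gamma$, and $4\Delta\le c(Q)\le\frac12$. In this case we put $\zeta=\Delta/c(Q)\le\frac14$. A vector $p\in[0,1]^U$ is *flexible* if $\zeta\le p_x\le1-\zeta$ for all $x\in Q$.

A flexible vector can be rounded with an error of $\gamma$ rather than $\Delta$. The argument is a form of pipage rounding [Ageev and Sviridenko, 2004].

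**Lemma 2.** *Let $Q$ be $(\Delta,\gamma)$-change for $U$, let $p$ be flexible, and let $c',c''\in\mathcal P$.*

*(a) If $c(p)\le1-\gamma$, then $c'(p)\le1$.*

*(b) If $c(p)\ge1+\gamma$, then $c'(p)\ge1$.*

*(c) If $c(p)=1$, and both $c'$ and $c''$ are at most $\Gamma$ on each project of $Q$, then $c'(p)-c''(p)\le\Gamma$.*

*Proof.* We write $p$ as a convex combination of vectors $q\in[0,1]^U$ with $c(q)=c(p)$ that are integral except for at most one coordinate, which lies in $Q$.

A vertex of a cube intersected with a hyperplane has at most one fractional coordinate. Applying this to the coordinates in $U\setminus Q$, we may assume that at most one of them, say $y$, has a fractional value $\theta$. We then round $y$ as follows.

- With probability $\theta$, raise $p_y$ to $1$ and lower each coordinate in $Q$ by $(1-\theta)c(y)/c(Q)$.
- Otherwise, lower $p_y$ to $0$ and raise each coordinate in $Q$ by $\theta c(y)/c(Q)$.

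This preserves the cost and the expectation. It stays in the cube because $p$ is flexible. Applying the fact about vertices to the coordinates in $Q$ completes the decomposition.

It suffices to prove the claims for each $q$. In (a), rounding $q$ up gives a feasible set. In (b), rounding $q$ down gives an infeasible set. In (c), $q$ is not integral, because no set costs exactly $1$. So $q=\mathbf 1_X+\theta\mathbf 1_{\{x\}}$ with $x\in Q$ and $0<\theta<1$, where $X$ is feasible and $X\cup\{x\}$ is not. Hence $c'(q)\le1+\theta\Gamma$ and $c''(q)\ge1-(1-\theta)\Gamma$. ∎

The next lemma is our main tool. It says that costs are determined more precisely the further the projects exceed the budget.

**Lemma 3.** *Let $Q$ be $(\Delta,\gamma)$-change for $U$. Suppose that $c(U)\ge1+\Delta+\gamma+D$, where $0<D\le\frac14$. Then for all $A\subseteq U$ and $c'\in\mathcal P$,*
$$|c'(A)-c(A)|\le\max\Big\{8\gamma,\ \frac{2\gamma}{D}\,c(A)\Big\}.$$

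*Proof.* Assume $A\ne\emptyset$, and let $\eta=\min\{\frac14,D/c(A)\}$. The claimed bound equals $2\gamma/\eta$.

Let $z$ be the vector equal to $1-\zeta$ on $Q$ and to $1$ on $U\setminus Q$, so that $c(z)=c(U)-\Delta$. The vector $z-\eta\mathbf 1_A$ costs at least $1+\gamma$ and is at least $\frac12$ on $Q$. Note that $\gamma\le\Delta\le\frac18$ and $c(Q)\le\frac12$. So by lowering coordinates outside $Q$, we obtain from it flexible vectors $p^+$ and $p^-$ with costs $1+\gamma$ and $1-\gamma$. For $\tau\in[0,\frac12]$, the vectors $(1-\tau)p^\pm+\eta\mathbf 1_A$ are flexible too, since they are at most $z$ and are at least $\frac14$ on $Q$.

First take $\tau=\eta c(A)+2\gamma\le\frac12$. Then $(1-\tau)p^++\eta\mathbf 1_A$ costs at most $1-\gamma$. By Lemma 2(a) and (b),
$$1\ge(1-\tau)c'(p^+)+\eta c'(A)\ge1-\tau+\eta c'(A).$$
Thus $c'(A)\le c(A)+2\gamma/\eta$.

Next take $\tau=\eta c(A)-2\gamma$. If $\tau<0$, the lower bound is trivial. Otherwise $(1-\tau)p^-+\eta\mathbf 1_A$ costs at least $1+\gamma$, and so
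$$1\le(1-\tau)c'(p^-)+\eta c'(A)\le1-\tau+\eta c'(A).$$
Thus $c'(A)\ge c(A)-2\gamma/\eta$. ∎

## 5 Rebalanced Equal Shares

**Definition 4 (Rebalancing).** Let $W_0$ be feasible, and let $H$ consist of its ten most expensive projects. Remove $H$. Then add the projects of $C\setminus W_0$ in order of increasing cost, stopping when none is left or the next one does not fit. The resulting set $W$ is the *rebalancing* of $W_0$.

Suppose that a group proposes $\ell$ projects, of which $r$ are missing from $W$. If $r$ is small, the group has lost little. If $r$ is large, we will see that the missing projects reveal the cost of the proposal to within a relative error of $O(1/r)$, which is worth $O(\ell/r)$ projects. The square root arises from balancing $r$ against $\ell/r$.

**Lemma 4.** *Let $W$ be the rebalancing of a feasible set $W_0$, and let $T$ be feasible with $r=|T\setminus W|\ge50$. There is $T'\subseteq T$ with $|T\setminus T'|\le26$ such that $(1-8/r)\,c(T')\le c'(T)$ for all $c'\in\mathcal P$.*

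*Proof.* Since $r>10$, rebalancing stopped at a project $x$ that did not fit. Let $\gamma=c(x)$ and $Y=W\cup\{x\}$, so that $c(Y)>1$. Every project outside $W\cup H$ costs at least $\gamma$. The feasible set $T$ contains at least $40$ such projects, so $\gamma\le\frac1{40}$.

If $|H|=10$ and the cheapest project $h$ of $H$ costs more than $\gamma$, put $\Delta=c(h)$ and $Y^+=Y\cup\{h\}$. Otherwise put $\Delta=\gamma$ and $Y^+=Y$. In both cases:

- $\Delta\le\frac1{10}$, each project in $Y^+$ costs at most $\Delta$, and $c(Y^+)>1+\Delta-\gamma$.
- The projects in $Y$ of cost at most $\gamma$ have total cost at least $4\Delta$. In the first case they include $x$ and all added projects, which together cost more than $c(H)\ge10\Delta$. In the second case they make up all of $Y$.

Let $T_s$ consist of the projects of $T$ that cost at most $\Delta$, and let $Z=T_s\setminus(Y\cup H)$. Obtain $L$ from $T\setminus T_s$ by removing its ten most expensive projects. Both $Z$ and $T\setminus T_s$ are disjoint from $Y^+$, and each project in $Z$ costs at least $\gamma$. We have $r\le|Z|+|L|+21$. Hence $k=\max\{|Z|,|L|\}$ satisfies $k-2\ge(r-25)/2\ge r/4$.

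Suppose for the moment that $|L|\ge8$. Let $y$ be the tenth most expensive project of $T\setminus T_s$, so that $\Delta<c(y)\le\frac1{10}$. Let $U=Y\cup T_s\cup L\cup\{y\}$. Then $c(U)>1+c(y)+c(L)$, and an inclusion-minimal subset of $Y$ of cost at least $4c(y)$ is $(c(y),\Delta)$-change for $U$. Apply Lemma 3 with $D=\min\{\frac14,c(L)-\Delta\}$. As subsets of $T$ cost at most $1$, we get
$$c'(A)\ge c(A)-\max\Big\{8\Delta,\ \frac{2\Delta\,c(A)}{c(L)-\Delta}\Big\}\qquad\text{for all }A\subseteq T_s\cup L.\tag{1}$$

*Case 1: $|L|=k$.* Then $2\Delta/(c(L)-\Delta)\le2/(k-1)\le8/r$. Obtain $T'$ from $T_s\cup L$ by removing eight projects of $L$. The claim follows from (1) with $A=T_s\cup L$.

*Case 2: $|Z|=k$.* Obtain $L'$ from $L$ by removing eight projects. Then $c'(L)\ge c(L')$. This is trivial if $|L|<8$, and otherwise it follows from (1) with $A=L$.

Now let $U=Y^+\cup T_s$. By the second item above, $Y$ contains $(\Delta,\gamma)$-change for $U$. Moreover,
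$$c(U)>1+\Delta-\gamma+c(Z)\ge1+\Delta+\gamma+(k-2)\gamma.$$
Lemma 3 with $D=\min\{\frac14,(k-2)\gamma\}$ gives $c'(T_s)\ge c(T_s)-\max\{8\gamma,\frac8r c(T_s)\}$. So we can take $T'$ to be $T_s\cup L'$ with eight projects of $Z$ removed. ∎

### 5.1 Extended Justified Representation

*Rebalanced Equal Shares* runs the Method of Equal Shares with the reference costs and returns the rebalancing of the outcome. This rule is cost-blind. The only fact about Equal Shares that we need is that it satisfies EJR for approval utilities and arbitrary costs [Peters et al., 2021, Theorem 2].

**Theorem 3.** *For approval utilities, Rebalanced Equal Shares guarantees $\ell-3\sqrt\ell-50$.*

*Proof.* Let $c'$ be the true costs. Let $T$ be a set of $\ell$ projects approved by all of $S$, with $c'(T)\le|S|/n$. We may assume that $r=|T\setminus W|>3\sqrt\ell+50$.

Take $T'$ from Lemma 4 and remove its $\lceil8|T'|/r\rceil\le3\sqrt\ell+1$ most expensive projects. What remains has reference cost at most $(1-8/r)c(T')\le|S|/n$. By EJR, some voter in $S$ approves at least $\ell-3\sqrt\ell-27$ projects in $W_0$. Rebalancing removes at most ten of them. ∎

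### 5.2 Approximating the Core

Now let utilities be additive with $u_i(x)\in[0,1]$. Skowron [2026b, Theorem 1] proves that, for any costs, there is a feasible $W_0$ with the following property: whenever $S$ can afford $T$, some $i\in S$ has $u_i(W_0)>u_i(T)-1$. (He assumes that each voter values some project. Voters who value nothing can be given arbitrary utilities, since the property is trivial for groups containing them.)

**Theorem 4.** *For additive utilities with project values in $[0,1]$, there is a cost-blind rule such that whenever $S$ can afford $T$, some $i\in S$ has*
$$u_i(W)\ge u_i(T)-5\sqrt{u_i(T)}-50.$$

*Proof.* Choose $W_0$ as above for the reference costs, and return its rebalancing $W$. Suppose that $S$ can afford $T$ under the true costs, but the inequality fails for all $i\in S$. Then $r=|T\setminus W|>5\sqrt{u_i(T)}+50$ for all $i\in S$. Let $\varepsilon=8/r$ and take $T'$ from Lemma 4, so that $(1-\varepsilon)c(T')\le|S|/n$.

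Form $T''$ by deleting each project of $T'$ independently with probability $2\varepsilon$. The utility that voter $i\in S$ loses in this step has mean at most $2\varepsilon u_i(T)\le3.2\sqrt{u_i(T)}$ and variance at most $2\varepsilon u_i(T)$. By Chebyshev's inequality, it exceeds $5\sqrt{u_i(T)}$ with probability at most $2\varepsilon/1.8^2<\varepsilon$. Let $S''$ consist of the voters in $S$ for whom this does not happen. Then
$$\mathbb E\big[|S''|/n\big]>(1-\varepsilon)|S|/n\ge(1-\varepsilon)^2c(T')\ge\mathbb E\big[c(T'')\big].$$

So in some realization $|S''|/n>c(T'')$. In particular, $S''$ is non-empty. Some $i\in S''$ then has
$$u_i(W_0)>u_i(T'')-1\ge u_i(T)-5\sqrt{u_i(T)}-27.$$
Since $u_i(W)\ge u_i(W_0)-10$, this is a contradiction. ∎

By Theorem 1, the square root cannot be replaced by a function of smaller order.

## 6 Blind Greedy Cohesive Rule

To reach the constant $\frac12$, we let each group argue with the consistent cost function that suits it best. The following lemma says that all such claims can be met together, up to the loss in Theorem 1.

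**Lemma 5 (Packing).** *There is an absolute constant $K_0$ with the following property. Let $T_1,\dots,T_k\subseteq C$ and $c_1,\dots,c_k\in\mathcal P$ satisfy $\sum_jc_j(T_j)\le1$. Then some feasible $W$ satisfies $|T_j\setminus W|\le\frac12\sqrt{|T_j|}+K_0$ for all $j$.*

We prove the lemma in Section 6.2.

### 6.1 Full Justified Representation

Let $t(\ell)=\frac12\sqrt\ell+K_0$. The *secure utility* of a set $T$ for voter $i$ is
$$v_i(T)=\min\{u_i(T\setminus R): R\subseteq T,\ |R|\le t(|T|)\}.$$
The following rule adapts the Greedy Cohesive Rule of Peters et al. [2021], which has a precursor in the work of Aziz, Lee and Talmon [2018].

**Definition 5 (Blind Greedy Cohesive Rule).** Initially all voters are active. In round $j$, consider all triples $(S_j,T_j,c_j)$ in which $S_j$ is a non-empty set of active voters, $T_j\subseteq C$, $c_j\in\mathcal P$, and $c_j(T_j)\le|S_j|/n$. Choose one that maximizes $\min_{i\in S_j}v_i(T_j)$, and deactivate $S_j$. When no voter is active, return a feasible $W$ with $|T_j\setminus W|\le t(|T_j|)$ for all $j$.

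A triple is available in each round, because $T_j$ may be empty. The groups $S_j$ are disjoint, so $\sum_jc_j(T_j)\le1$, and $W$ exists by Lemma 5. The rule never consults the true costs.

**Theorem 5.** *For arbitrary monotone utilities, the Blind Greedy Cohesive Rule has the following property: whenever $S$ can afford $T$, some $i\in S$ has $u_i(W)\ge\min_{i'\in S}v_{i'}(T)$. In particular, for approval utilities it guarantees $\ell-\frac12\sqrt\ell-K_0$.*

With $u_{i'}$ in place of $v_{i'}$, this property is FJR.

*Proof.* Let $j$ be the first round in which a voter $i\in S$ is deactivated. In that round, the triple formed by $S$, $T$ and the true costs was available. Hence
$$u_i(W)\ge u_i(T_j\cap W)\ge v_i(T_j)\ge\min_{i'\in S}v_{i'}(T).$$
If all of $S$ approve the $\ell$ projects in $T$, the right-hand side is at least $\ell-t(\ell)$. ∎

### 6.2 Proof of the Packing Lemma

Let $K$ be a sufficiently large integer. The constants hidden in $O(\cdot)$ are absolute and do not depend on $K$. We prove the lemma with $K_0=4K+1$.

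**Step 1: The outcome.** Each $T_j$ is feasible, so it contains fewer than $K$ projects of cost above $1/K$. Delete these from all the sets $T_j$. Let $H$ consist of the $K$ most expensive projects in $\bigcup_jT_j$, and let $U$ be the rest of this union. If $U$ is feasible, we take $W=U$. So assume that $c(U)>1$.

Let $\Delta\le1/K$ be the largest cost in $U$. Collect the cheapest projects of $U$ into a set $Q$ until $c(Q)\ge4\Delta$, and let $\gamma$ be the largest cost in $Q$. Then $c(Q)\le5\Delta$, and $Q$ is $(\Delta,\gamma)$-change for $U$. Each project in $M=U\setminus Q$ costs at least $\gamma$. Let $J$ consist of the $K$ most expensive projects in $M$. For each $j$, define the following sets:

- $G_j$ consists of $K$ arbitrary projects of $T_j\cap(M\setminus J)$, and $T_j'$ is the rest of that set;
- $A_j$ consists of the projects of $T_j'$ that lie in no other $T_l'$;
- $R_j$ consists of the $\lceil\frac12\sqrt{|A_j|}\rceil$ most expensive projects of $A_j$.

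Put $W=Q\cup\bigcup_j(T_j'\setminus R_j)$. Each original set $T_j$ has at most $\frac12\sqrt{|T_j|}+4K+1$ projects outside $W$. We assume that $W$ is infeasible and derive a contradiction.

Write $a_j=c(A_j)$ and $r_j=c(R_j)$, with sums $a$ and $r$. Let $o$ be the total cost of the projects that lie in at least two sets $T_j'$. As $W$ is infeasible,
$$a+o-r>1-5\Delta.\tag{2}$$
For non-empty $A_j$ we have $|A_j|\le a_j/\gamma$, and so
$$r_j\ge\frac{a_j}{2\sqrt{|A_j|}}\ge\frac12\sqrt{\gamma a_j}.\tag{3}$$

Some $T_j'$ is non-empty, so $J$ has $K$ projects, one of which costs $\Delta$. The sets $J,R_1,\dots,R_k$ are disjoint subsets of $U\setminus W$. Therefore
$$c(U)-1-\Delta-\gamma>r+(K-2)\gamma.\tag{4}$$
Let $D$ be the minimum of $\frac14$ and the left-hand side of (4), and let $\varepsilon=2\gamma/D$. Then $\varepsilon\le8/K$. By Lemma 3,
$$|c'(A)-c(A)|\le8\gamma+\varepsilon c(A)\qquad\text{for all }A\subseteq U,\ c'\in\mathcal P.\tag{5}$$

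**Step 2: What the groups pay.** Fix any set $L$ of indices. Put $B_j=T_j'\setminus A_j$ for $j\in L$, and $B_j=T_j'$ otherwise. Then $\sum_jc(B_j)\ge\sum_{j\notin L}a_j+2o$. Whenever $T_j'\ne\emptyset$, we have $|G_j|=K$, and (5) gives
$$c_j(B_j\cup G_j)\ge(1-\varepsilon)\big(c(B_j)+K\gamma\big)-8\gamma\ge(1-\varepsilon)c(B_j)+K\gamma/2.$$

Each $h\in H$ lies in some $T_j$. Let $y\in U$ have cost $\Delta\le c(h)$. Either $c_j(h)\ge c_j(y)$, or by Lemma 1 some consistent function takes the value $c_j(h)$ at $y$. In both cases, (5) gives $c_j(h)\ge\Delta/2-8\gamma$. Since also $c_j(h)\ge0$, we get $c_j(h)\ge\Delta/32-\gamma/2$.

Adding these estimates, and recalling that some $T_j'$ is non-empty, we obtain
$$1\ge\sum_jc_j(T_j)\ge\sum_{j\in L}c_j(A_j)+(1-\varepsilon)\Big(\sum_{j\notin L}a_j+2o\Big)+\frac{K\Delta}{32}.$$
Together with (2), and for large $K$, this yields
$$\sum_{j\in L}\big(a_j-c_j(A_j)\big)+\varepsilon\sum_{j\notin L}a_j>r+\frac o2+\frac{K\Delta}{64}.\tag{6}$$

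**Step 3: Reduction to a bounded number of groups.** For $L=\emptyset$, inequality (6) gives $\varepsilon a>r+o/2$. Since each $a_j\le1$, (3) gives $r\ge\frac12\sqrt\gamma\,a$. Hence $\varepsilon>\frac12\sqrt\gamma$, that is, $D<4\sqrt\gamma<\frac14$. So $D$ equals the left-hand side of (4). Also $o<2\varepsilon a$, and so (2) gives $a\ge\frac12$. In summary,
$$c(U)=1+\Delta+\gamma+D\le2,\qquad\tfrac14\sqrt\gamma\le r\le D<4\sqrt\gamma,\qquad\varepsilon\le8\sqrt\gamma.\tag{7}$$

From now on let $L=\{j:a_j\ge2^{-10}\}$, so that $|L|=O(1)$. For $j\notin L$, (3) and (7) give $r_j\ge16\sqrt\gamma\,a_j\ge2\varepsilon a_j$. As $\varepsilon a>r$, the set $L$ is non-empty. Write
$$\omega=\sum_{j\in L}a_j,\qquad s=\sum_{j\notin L}a_j,\qquad\rho=\sum_{j\in L}r_j.$$
Then $r\ge\rho+2\varepsilon s$, so (6) implies
$$\omega-\sum_{j\in L}c_j(A_j)>\rho+\varepsilon s+\frac o2+\frac{K\Delta}{64}.$$
For large $K$, we therefore reach a contradiction once we show that
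$$\omega-\sum_{j\in L}c_j(A_j)\le\rho+\varepsilon(s+o)+O(\Delta).\tag{8}$$

**Step 4: Sorting the cost functions.** Let $j\in L$. As long as there are $x\in Q$ and $y\in M$ with $c_j(x)>c_j(y)$, exchange these two values. By Lemma 1 the function stays consistent. The process ends because $c_j(Q)$ strictly decreases. Values on $M$ only increase, and their total increase is at most the original $c_j(Q)$, which is $O(\Delta)$ by (5). Since $|L|=O(1)$, it suffices to prove (8) for the modified functions.

Let $\Gamma=\max\{c_j(x):j\in L,\ x\in Q\}$. A function $c_j$ attaining this maximum is at least $\Gamma$ on every project of $M$. By (5) and (7), it follows that $\Gamma|A_l|\le(1+O(\sqrt\gamma))\,a_l$ for all $l\in L$. Inserting this into the first inequality of (3) and summing over $L$, we get
$$\frac\Gamma4\Big(\sum_{l\in L}\sqrt{a_l}\Big)^2\le\big(1+O(\sqrt\gamma)\big)\rho^2.\tag{9}$$

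**Step 5: Comparing the groups in pairs.** Let $z$ equal $1-\zeta$ on $Q$ and $1$ on $M$. By (7), $c(z)=1+E$, where $E=D+\gamma$. For large $K$ we have $E\le2^{-10}$. So for each $l\in L$, the vector $p_l=z-(E/a_l)\mathbf 1_{A_l}$ is flexible and has cost $1$.

For distinct $j,l\in L$, Lemma 2(c) gives $c_j(p_j)-c_l(p_j)\le\Gamma$ and $c_l(p_l)-c_j(p_l)\le\Gamma$. We add these inequalities and multiply by $a_ja_l/E$:
$$\big[a_jc_j(A_l)-a_lc_j(A_j)\big]+\big[a_lc_l(A_j)-a_jc_l(A_l)\big]\le\frac{2\Gamma a_ja_l}{E}.$$
Let $A_L=\bigcup_{l\in L}A_l$ and $\sigma=\sum_{l\in L}a_l^2$. Summing over all unordered pairs gives
$$\sum_{j\in L}a_jc_j(A_L)-\omega\sum_{j\in L}c_j(A_j)\le\frac{\Gamma(\omega^2-\sigma)}{E}.\tag{10}$$

Next we bound $c_j(A_L)$ from below. The vector $\frac{1+\gamma}{1+E}z$ is flexible and costs $1+\gamma$. By Lemma 2(b),
$$c_j(U)\ge c_j(z)\ge\frac{1+E}{1+\gamma}\ge c(U)-3\Delta.$$
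By (2) and (7), we have $c(U\setminus A_L)\le s+o+D+7\Delta$. Applying (5) to $U\setminus A_L$ and using $\varepsilon D=2\gamma$, we obtain
$$c_j(A_L)\ge\omega-\varepsilon(s+o)-O(\Delta).$$
We insert this into (10) and divide by $\omega$:
$$\omega-\sum_{j\in L}c_j(A_j)\le\frac\Gamma E\cdot\frac{\omega^2-\sigma}{\omega}+\varepsilon(s+o)+O(\Delta).\tag{11}$$

Finally, $4\sigma(\omega^2-\sigma)\le\omega^4$, and Hölder's inequality gives $\omega^3\le\sigma\big(\sum_{l\in L}\sqrt{a_l}\big)^2$. Hence
$$\frac{\omega^2-\sigma}{\omega}\le\frac{\omega^3}{4\sigma}\le\frac14\Big(\sum_{l\in L}\sqrt{a_l}\Big)^2.\tag{12}$$
By (9) and (12), the first term on the right of (11) is at most $(1+O(\sqrt\gamma))\rho^2/E$. Since $\rho\le E$ and $\rho<4\sqrt\gamma$, this is at most $\rho+O(\gamma)$. This proves (8), and with it the lemma. ∎

Both inequalities in (12) are equalities for two groups with equal $a_l$. This is the situation of Mirrorville, and it explains why the constants in Theorems 1 and 5 agree.

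## 7 Conclusion

The feasible sets of a PB election contain almost all the information needed for proportionality. For approval utilities, the best cost-blind guarantee is $\ell-\frac12\sqrt\ell$, up to an additive constant. For additive utilities with project values in $[0,1]$, a loss of square-root order suffices even for the core. To use this information, a rule has to learn from projects that it does not fund, which the maximizer of a fixed welfare function cannot do.

Several questions remain. The constant $K_0$ from our proof is very large, and we do not know whether the example in Theorem 1 is exactly the worst case. Rebalanced Equal Shares runs in polynomial time once reference costs are given, but we have not shown how to obtain them efficiently. It would be interesting to know which guarantees are possible with polynomially many feasibility queries. Finally, our rules see which projects give rise to a utility vector. We do not know what can be achieved by a rule that, like a bargaining solution, sees only the set of attainable utility vectors.
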